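# Scale-free Linear Protocols for Multi-output Agents on Undirected Networks with Unknown Communication Delays: The Optimal Order of the Robustness Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much model error a linear time-invariant protocol of finite order can tolerate when discrete-time agents with at least two outputs are regulated to a constant reference over an undirected network with unknown, nonuniform, constant communication delays. If the delays are arbitrary, every such protocol fails under relative errors of order $\gamma^{1/4}$ in the output matrices, on some network of four agents with spectral gap at least $\gamma$. For at most weakly unstable agents that satisfy the standard regulator conditions, we design one scale-free protocol that tolerates errors of this order on all undirected networks with that gap. If the round-trip delays are at most $\tau$ and the unit-circle eigenvalues of these agents are roots of unity, the optimal order is $\gamma^{1/4}+\tau^{-1/2}$. For a planar oscillator it depends on how well the frequency is approximated by rationals.

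## 1 Introduction

Synchronization of a multi-agent system (MAS) means driving the states or outputs of its agents to a common trajectory using only relative information. A protocol is *scale-free* if it is designed from the agent model alone, without knowledge of the graph or of the number of agents.

Information from a neighbor arrives with a delay. Transmission delays preserve constant agreement trajectories, whereas arbitrarily small ones can destroy periodic trajectories [1]. For constant references, Liu, Nojavanzadeh, Saberi and Stoorvogel [9] designed a scale-free collaborative protocol that works for all unknown, nonuniform and arbitrarily large constant delays. They assume that the agent model is exact. Their protocol has integral action, which for a single agent also handles small model errors [3]. We ask how far their result extends to inexact models.

Earlier results on uncertain agents are mainly of two kinds.

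1. Robust synchronization on a given graph. For delay-free undirected graphs, Trentelman, Takaba and Monshizadeh [11] obtain a tolerance proportional to the ratio of the extreme nonzero Laplacian eigenvalues, within a class of observer-based protocols that use those eigenvalues.
2. Local conditions for heterogeneous single-output agents that guarantee agreement regardless of network size and delays [6, 7].

On the negative side, Tegling, Bamieh and Sandberg [10] show that static high-order consensus protocols lose stability as the algebraic connectivity tends to zero. For exact models, this is overcome by exchanging protocol variables [4, 9]. None of these works gives a limitation valid for all collaborative protocols.

Our contribution concerns undirected networks, with an independent real error in the output matrix of each agent. Let $\gamma$ be a lower bound on the spectral gap and $\tau$ an upper bound on the round-trip delays. The protocol knows neither.

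- For at most weakly unstable agents satisfying the standard regulator conditions, we design a scale-free protocol that tolerates errors of order $\sqrt{\Phi(\gamma,\tau)}$, where $\Phi$ is the explicit function (5). For each fixed finite $\tau$, this tolerance is uniform over all undirected graphs.
- With two or more outputs, no linear time-invariant protocol of finite order tolerates more than a constant times $\gamma^{1/4}+\tau^{-1/2}$, however many variables it exchanges. So none of them combines scale-freeness, arbitrary delays and a positive error tolerance. Four agents suffice to show this.
- The achievable order and the limit coincide when delays are arbitrary. They coincide for all $\gamma$ and $\tau$ if each unit-circle eigenvalue of the agent is a root of unity or excites at least two output directions. The protocol of [9] tolerates at most order $\gamma^{1/2}+\tau^{-1}$.

For planar integrators with errors of size $\varepsilon$, for instance, the delay that can be tolerated on all undirected graphs has optimal order $\varepsilon^{-2}$. For the protocol of [9] it is $O(\varepsilon^{-1})$.

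Several tools are borrowed. The local regulator is that of Davison [3], and the product form of our filter follows serial consensus [4]. Lemma 1(a) is in the spirit of the IMS localization formula [2]. Lemma 3 adapts the Puiseux analysis of stable two-variable polynomials [5] and the standard description of spectra for large delay [8].

### Notations and preliminaries

We write $\mathbf j=\sqrt{-1}$, and $\otimes$ for the Kronecker product. The notation $f\lesssim g$ means $f\le cg$, where $c$ may depend on the agent model and the protocol but not on the network, the delays or the errors. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

A graph on $N$ nodes has weights $a_{ij}\ge0$ with $a_{ii}=0$, degrees $d_{in}(i)=\sum_ja_{ij}$ and Laplacian $L$. It is undirected if $a_{ij}=a_{ji}$. Given a root set $\mathscr C$, put $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise. The graph is *rooted* if every node can be reached from $\mathscr C$. As in [9], let
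$$\bar L=[\bar\ell_{ij}]=L+\operatorname{diag}\{\iota_i\},\qquad \bar D=I-\operatorname{diag}\{2+d_{in}(i)\}^{-1}\bar L .$$
The matrix $\bar D$ is entrywise nonnegative, and its spectral radius $\rho(\bar D)$ is less than one for a rooted graph. We call $1-\rho(\bar D)$ the *gap*.

On $\mathbb C^N$ we use the inner product $\langle f,g\rangle=\sum_i(2+d_{in}(i))\bar f_ig_i$ and its norm, extended componentwise to stacked vectors. For an undirected graph $\bar D$ is self-adjoint, so $\|\bar D\|=\rho(\bar D)$. Matrices belonging to a single agent carry the spectral norm.

## 2 Problem Formulation

Consider $N$ agents
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=(I+\Delta_i)Cx_i(k),\tag{1}$$
with $x_i\in\mathbb R^n$ and $y_i\in\mathbb R^p$. The constant matrices $\Delta_i\in\mathbb R^{p\times p}$ are unknown, and [9] treats the case $\Delta_i=0$. Let $G(z)=C(zI-A)^{-1}B$. Let $\Lambda$ consist of the number $1$ and the eigenvalues of $A$ on the unit circle.

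**Assumption 1.** The pair $(A,B)$ is stabilizable, $(A,C)$ is detectable, $\rho(A)\le1$, and
$$\operatorname{rank}\begin{pmatrix}A-\mu I&B\\ C&0\end{pmatrix}=n+p\qquad\text{for all }\mu\in\Lambda .$$

**Remark 1.** For $\Lambda=\{1\}$ these are exactly the hypotheses of [9, Theorem 1]. In general we also exclude invariant zeros at the other points of $\Lambda$. Jordan blocks on the unit circle are allowed.

Let $y_r\in\mathbb R^p$ be the reference, and let $\kappa_{ij}\ge0$ be integer delays with $\kappa_{ii}=0$. Agent $i$ receives
$$\bar\zeta_i(k)=\frac{\sum_j\bar\ell_{ij}\,(y_j(k-\kappa_{ij})-y_r)}{2+d_{in}(i)},\qquad \hat\zeta_i(k)=\frac{\sum_j\bar\ell_{ij}\,\xi_j(k-\kappa_{ij})}{2+d_{in}(i)} .\tag{2}$$
We abbreviate this as $\bar\zeta=\mathcal L(y-y_r)$ and $\hat\zeta=\mathcal L\xi$, where $\mathcal L(z)$ has entries $\bar\ell_{ij}z^{-\kappa_{ij}}/(2+d_{in}(i))$.

A *protocol* $\mathcal P$ is a system of the form used in [9],
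$$x_{c,i}(k+1)=A_cx_{c,i}(k)+B_{c1}\bar\zeta_i(k)+B_{c2}\hat\zeta_i(k),\qquad u_i=F_cx_{c,i},\qquad \xi_i=H_cx_{c,i},\tag{3}$$
with real matrices. The dimensions of $x_{c,i}$ and $\xi_i$ are arbitrary but finite. The goal is regulated output synchronization:
$$\lim_{k\to\infty}y_i(k)=y_r\quad\text{for all }i,\text{ all }y_r\in\mathbb R^p\text{ and all initial conditions.}\tag{4}$$

**Definition 1.** Let $0\le\gamma\le\frac12$ and $\tau\in\{1,2,\dots,\infty\}$. The set $\mathbb G(\gamma,\tau)$ consists of all rooted undirected networks, of any size, with gap at least $\gamma$ and with $\kappa_{ij}+\kappa_{ji}\le\tau$ on every edge. The delays need not be symmetric.

**Definition 2.** The *margin* $\varepsilon_{\mathcal P}(\gamma,\tau)$ is the supremum of all $\varepsilon\in[0,1)$ such that (4) holds on every network in $\mathbb G(\gamma,\tau)$ whenever $\max_i\|\Delta_i\|\le\varepsilon$. It is zero if no such $\varepsilon$ exists.

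**Problem 1.** Using only $(A,B,C)$, find an *order-optimal* protocol, that is, a protocol $\mathcal P^*$ such that every protocol $\mathcal P$ satisfies $\varepsilon_{\mathcal P}(\gamma,\tau)\le c_{\mathcal P}\,\varepsilon_{\mathcal P^*}(\gamma,\tau)$ with $c_{\mathcal P}$ independent of $\gamma$ and $\tau$. Determine the order of its margin.

## 3 Main Results

The answer depends on the distances from $\Lambda$ to the roots of unity of order at most $\tau$. For $\Lambda'\subseteq\Lambda$, define
$$\Phi_{\Lambda'}(\gamma,\tau)=\inf\Big\{|\omega|+\frac{\gamma}{|\omega|}\ :\ \omega\in\mathbb R\setminus\{0\},\ (\mu e^{\mathbf j\omega})^q=1\text{ for some }\mu\in\Lambda',\ 1\le q\le\tau\Big\},\tag{5}$$
where $q$ is an integer. Taking $\mu=q=1$ and $\omega=2\pi$ gives $\Phi_\Lambda<7$.

The first subsection constructs a protocol whose margin is at least of order $\sqrt{\Phi_\Lambda}$. The second bounds the margin of every protocol.

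### 3.1 Protocol design and guaranteed margin

The design has two steps. The first is a regulator that would work if each agent could measure $y_i-y_r$. The second is a collaborative filter that estimates this signal, using a different speed for each output.

**Step I.** Let $(A_1,B_1)$ consist of $p$ decoupled copies of a real controllable single-input pair whose eigenvalues are simple and form the set $\Lambda$. By Assumption 1 and the Hautus test, there are $F,K_1,K_2$ such that
$$A-FC\qquad\text{and}\qquad\begin{pmatrix}A-BK_1&-BK_2\\ B_1C&A_1\end{pmatrix}$$
are Schur stable. Each agent runs
$$\begin{aligned}\bar x_i(k+1)&=A_1\bar x_i(k)+B_1\hat e_i(k),\\ \hat x_i(k+1)&=A\hat x_i(k)+Bu_i(k)+F(\hat e_i(k)-C\hat x_i(k)),\\ u_i(k)&=-K_1\hat x_i(k)-K_2\bar x_i(k),\end{aligned}\tag{6}$$
where $\hat e_i$ is supplied by Step II.

Put $\bar y_i=Cx_i$ and $\tilde e_i=\hat e_i-\bar y_i$. The agent and (6) form a Schur stable system with input $\tilde e_i$, and we write $\bar y_i=-H(z)\tilde e_i$. For a solution proportional to $\mu^k$ with $\mu\in\Lambda$, we have $(\mu I-A_1)\bar x_i=B_1\hat e_i$. Multiplying by a left eigenvector of each copy gives $\hat e_i=0$. Hence
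$$H(\mu)=I\qquad\text{for }\mu\in\Lambda .\tag{7}$$

**Step II.** Let $r_\mu$ be the size of the largest Jordan block of $A$ at $\mu$, with $r_1=1$ if $1$ is not an eigenvalue. Let $r=\sum_{\mu\in\Lambda}r_\mu$. For $m=1,\dots,p$, define
$$h_{ml}=m+pl,\qquad P_m(z,\ell)=\prod_{\mu\in\Lambda}\prod_{l=1}^{r_\mu}\Big(z-\mu+\frac{\mu\ell}{h_{ml}}\Big)=P_0(z)+\ell\,Q_m(z,\ell),$$
where $P_0(z)=\prod_\mu(z-\mu)^{r_\mu}$. These polynomials are real. The numbers $h_{ml}$ are distinct integers, each at least $2$.

Let a superscript $m$ denote the $m$-th component of a signal, stacked over the agents. The filter is
$$z^{-r}P_m(z,\mathcal L)\,\hat e^m=z^{-r}Q_m(z,\mathcal L)\,\bar\zeta^m+\big(z^{-r}P_0(z)G(z)\,u\big)^m .\tag{8}$$

Together, (6) and (8) have the form (3). Indeed, $z^{-r}P_m$ is a polynomial in $z^{-1}$ and $z^{-1}\mathcal L$ with constant term $1$, and $z^{-r}Q_m$ is $z^{-1}$ times a polynomial in the same two operators. An agent applies $z^{-1}\mathcal L$ to a stored signal by including it in $\xi_i$ and storing the corresponding entry of $\hat\zeta_i$. Finally, $z^{-r}P_0G$ is stable and strictly proper, and each agent uses a stable realization of it.

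**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal P^*$ be the protocol (6), (8). There is $c_1>0$ such that*
$$\varepsilon_{\mathcal P^*}(\gamma,\tau)\ge c_1\sqrt{\Phi_\Lambda(\gamma,\tau)}\qquad\text{for all }\gamma,\tau .$$
*More precisely, on every network in $\mathbb G(\gamma,\tau)$ with $\max_i\|\Delta_i\|\le c_1\sqrt{\Phi_\Lambda(\gamma,\tau)}$, the closed loop is exponentially stable and (4) holds. Moreover, $x_i(k)\to\Pi(I+\Delta_i)^{-1}y_r$ for a fixed matrix $\Pi$, so identical agents also achieve state synchronization.*

The proof uses the following lemma. Part (a) will show that modes with different speeds must be concentrated on different agents, whatever the delays are.

**Lemma 1.** *Let the graph be undirected, let $|z|=1$, and put $\mathcal L=\mathcal L(z)$ and $\mathcal E(f)=\operatorname{Re}\langle f,\mathcal Lf\rangle$. For each edge, choose $\varphi_{ij}\in[-\frac\pi2,\frac\pi2]$ with $e^{2\mathbf j\varphi_{ij}}=z^{-\kappa_{ij}-\kappa_{ji}}$.*

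*(a) For $f,g\in\mathbb C^N$, let $\psi_i=|g_i|^2/(|f_i|^2+|g_i|^2)$, with $\psi_i=0$ if $f_i=g_i=0$. Then, with entrywise products,*
$$\big|\operatorname{Im}\big(\langle\psi f,\mathcal Lf\rangle-\langle(1-\psi)g,\mathcal Lg\rangle\big)\big|\le21\,(\mathcal E(f)+\mathcal E(g)).$$

*(b) Let $\varphi_*$ be the smallest positive $\varphi_{ij}$, with $\varphi_*=2$ if there is none. Then $-\operatorname{Im}\langle f,\mathcal Lf\rangle\le4\mathcal E(f)/\varphi_*$.*

*Proof of Lemma 1.* Each inner product is a sum of real nonnegative root terms and of edge terms with weights $a_{ij}$. It therefore suffices to prove the inequalities for one edge $\{i,j\}$ of weight one.

Write $\varphi=\varphi_{ij}$, and multiply $f_j$ and $g_j$ by the unimodular number $z^{-\kappa_{ij}}e^{-\mathbf j\varphi}$. In the new variables, the edge contributes
$$\psi_i\big(|f_i|^2-e^{\mathbf j\varphi}\bar f_if_j\big)+\psi_j\big(|f_j|^2-e^{\mathbf j\varphi}\bar f_jf_i\big)$$
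to $\langle\psi f,\mathcal Lf\rangle$. Its contribution to $\mathcal E(f)$ is
$$e(f)=\cos\varphi\,|f_i-f_j|^2+(1-\cos\varphi)(|f_i|^2+|f_j|^2).$$
Consequently
$$|f_i-f_j|^2\le2e(f),\qquad \varphi^2(|f_i|^2+|f_j|^2)\le3e(f).\tag{9}$$

(a) Write $\bar f_if_j=U+\mathbf jV$ and $\bar g_ig_j=U'+\mathbf jV'$. Up to sign, the imaginary part to be bounded is
$$\sin\varphi\,\big[(\psi_i+\psi_j)U-(2-\psi_i-\psi_j)U'\big]+\cos\varphi\,(\psi_i-\psi_j)(V+V').\tag{10}$$
Let $\varrho$ be the larger of the Euclidean norms of $(f_i,g_i)$ and $(f_j,g_j)$, and let $\delta$ be their distance. We may assume $\varrho>0$.

We have $\psi_i|f_i|^2=(1-\psi_i)|g_i|^2$, while $U$ and $U'$ differ from $|f_i|^2$ and $|g_i|^2$ by at most $\varrho\delta$. The same holds with $j$ in place of $i$. So the bracket in (10) has modulus at most $2\varrho\delta$.

Next, $|V|,|V'|\le\varrho\delta$. Also $|\psi_i-\psi_j|\le4\delta/\varrho$, because the two normalized vectors are within $2\delta/\varrho$ of each other. If one of the vectors vanishes, then $\delta=\varrho$ and this bound is trivial. Thus (10) has modulus at most
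$$2|\varphi|\varrho\delta+8\delta^2\le\varphi^2\varrho^2+9\delta^2\le21\,(e(f)+e(g)).$$

(b) The edge contributes $\sin\varphi\,(|f_i|^2+|f_j|^2-|f_i-f_j|^2)$ to $-\operatorname{Im}\langle f,\mathcal Lf\rangle$. By (9), this is at most $2e(f)$ if $\varphi\le0$, and at most $3e(f)/\varphi$ if $\varphi>0$. ∎

*Proof of Theorem 1.* Put $\varepsilon=\max_i\|\Delta_i\|$ and $\boldsymbol\Delta=\operatorname{diag}\{\Delta_i\}$. Throughout, $\varepsilon$ is below a small constant that does not depend on the network.

**1. The loop equation.** With the delayed signals as extra states, the closed loop is finite dimensional. Let $y_r=0$ and consider a solution proportional to $z^k$ with $|z|\ge1$. We use the same letters for the amplitudes, and put $d=\boldsymbol\Delta\bar y$.

The matrix $I-\mathcal L(z)$ is entrywise dominated by $\bar D$, so
$$\|I-\mathcal L\|\le\rho(\bar D)\le1-\gamma .\tag{11}$$
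Let $\sigma_\mu=z/\mu-1$ and $h\ge2$. Since $|h\sigma_\mu+1|\ge1>\rho(\bar D)$, the matrix $h\sigma_\mu I+\mathcal L$ is invertible. Hence so is $P_m(z,\mathcal L)$.

The function $P_0(z)(zI-A)^{-1}$ is holomorphic on $|z|\ge1$, and $(zI-A)x_i=Bu_i$. Therefore $(P_0G)(z)u_i=P_0(z)\bar y_i$, and (8) becomes $P_m\tilde e^m=(P_m-P_0)d^m$. That is, $\tilde e=(I-S)d$, where $S$ acts on the $m$-th component by
$$S_m=\prod_{\mu\in\Lambda}\prod_{l=1}^{r_\mu}W_{\mu,h_{ml}},\qquad W_{\mu,h}=h\sigma_\mu(h\sigma_\mu I+\mathcal L)^{-1}.$$
Since $\bar y_i=-H(z)\tilde e_i$, we obtain
$$d=\boldsymbol\Delta\,(I\otimes H(z))\,(S-I)\,d.\tag{12}$$

If $d=0$, then $\tilde e=0$. The states of the agents and of (6) then vanish, and so do those of the filter. Thus the closed loop is exponentially stable for $\boldsymbol\Delta=0$.

Suppose that it is not exponentially stable for the given $\boldsymbol\Delta$. After multiplying $\boldsymbol\Delta$ by a number in $(0,1]$, we may assume that (12) has a solution $d\ne0$ with $|z|=1$. We will deduce that $\Phi_\Lambda(\gamma,\tau)\lesssim\varepsilon^2$.

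**2. Separation of the slow modes.** For $|z|=1$ we have $\operatorname{Re}\sigma_\mu=-|\sigma_\mu|^2/2$, and so $|h\sigma_\mu+1|^2=1+h(h-1)|\sigma_\mu|^2$. With (11), this gives
$$\|(h\sigma_\mu I+\mathcal L)^{-1}\|\lesssim|\sigma_\mu|^{-2},\qquad\|\mathcal LW_{\mu,h}\|=\|h\sigma_\mu(I-W_{\mu,h})\|\lesssim1.\tag{13}$$
Outside a fixed small neighborhood of $\Lambda$ we have $\|S\|\lesssim1$, and on $\Lambda$ we have $S=0$. In both cases (12) forces $d=0$. So $z=\mu e^{\mathbf j\omega}$ with $\mu\in\Lambda$ and $\omega\neq0$ small. The closed loop is real, so after conjugation we may take $\omega>0$. Write $\sigma=\sigma_\mu=\mathbf j\omega+O(\omega^2)$.

The numbers $h_{ml}$ are real and distinct. Partial fractions therefore give $\prod_lW_{\mu,h_{ml}}=\sum_lc_{ml}W_{\mu,h_{ml}}$ with real constants $c_{ml}$. The remaining factors of $S_m$ have a product of the form $I+\mathcal L\Psi$ with $\|\Psi\|\lesssim1$. By (13),
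$$\Big\|S_m-\sum_lc_{ml}W_{\mu,h_{ml}}\Big\|\lesssim1 .$$

Put $f_{ml}=W_{\mu,h_{ml}}d^m$, and scale $d$ so that $\sum_{m,l}\|f_{ml}\|^2=1$. Let $\hat f^m=\sum_lc_{ml}f_{ml}$. Then (12) and (7) give
$$\|d\|\lesssim\varepsilon,\qquad\|d-\boldsymbol\Delta\hat f\|\lesssim\varepsilon^2+\varepsilon\omega .\tag{14}$$
By the definition of $f_{ml}$,
$$\mathcal Lf_{ml}=h_{ml}\,\sigma\,(d^m-f_{ml}).\tag{15}$$

For two of the vectors $f_{ml}$ with different indices, say $f$ and $g$, take $\psi$ from Lemma 1 and define their overlap by
$$M(f,g)^2=\langle\psi f,f\rangle=\langle(1-\psi)g,g\rangle .$$
Each of $\|\psi f\|$, $\|(1-\psi)g\|$ and $\langle|f|,|g|\rangle$ is at most $M(f,g)$. For the last one, use the Cauchy–Schwarz inequality and the normalization. Let $M$ be the largest overlap, with $M=0$ if there is only one vector. Let $E=\sum_{m,l}\mathcal E(f_{ml})$.

**3. Energy balance.** Fix $f=f_{ml}$ and $h=h_{ml}$. In $\langle f,(\boldsymbol\Delta\hat f)^m\rangle$, the term that pairs $f$ with itself is real, because the $\Delta_i$ and $c_{ml}$ are real. The other terms are $O(\varepsilon M)$. So (14) and (15) yield
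$$\mathcal E(f)=\tfrac h2|\sigma|^2\|f\|^2+O\big(\varepsilon\omega(M+\varepsilon+\omega)\big).\tag{16}$$
Squaring $\|f-\mathcal Lf\|\le(1-\gamma)\|f\|$ and using (15) gives
$$2\mathcal E(f)\ge\gamma\|f\|^2+\|\mathcal Lf\|^2\ge(\gamma+h^2|\sigma|^2)\|f\|^2-O(\varepsilon\omega^2).\tag{17}$$
Summing (17) over $m,l$ shows that $\gamma+\omega^2\lesssim E$.

Since $h\ge2$, (17) also bounds the first term on the right of (16) by $\frac12\mathcal E(f)+O(\varepsilon\omega^2)$. Hence $E\lesssim\varepsilon\omega(M+\varepsilon+\omega)$. The term $\varepsilon\omega^2$ can be absorbed on the left, so
$$\gamma+\omega^2\lesssim E\lesssim\varepsilon\omega(M+\varepsilon).\tag{18}$$

**4. The overlap is small.** Let $f,g$ attain the overlap $M$, and let $h\ne h'$ be their parameters. By (14) and (15),
$$\langle\psi f,\mathcal Lf\rangle-\langle(1-\psi)g,\mathcal Lg\rangle=(h'-h)\sigma M^2+O(\varepsilon\omega M).$$
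Lemma 1(a) and (18) now give $\omega M^2\lesssim\varepsilon\omega(M+\varepsilon)$. Thus $M\lesssim\varepsilon$, and (18) becomes
$$E\lesssim\varepsilon^2\omega,\qquad\omega+\gamma/\omega\lesssim\varepsilon^2.\tag{19}$$

**5. A root of unity is nearby.** By (14) and (15),
$$-\sum_{m,l}\operatorname{Im}\langle f_{ml},\mathcal Lf_{ml}\rangle\ge2\sin\omega-O(\varepsilon\omega)\ge\omega .$$
Lemma 1(b) and (19) give $\varphi_*\lesssim\varepsilon^2$. In particular $\varphi_*<2$, so $\varphi_*$ is attained on an edge. Its round-trip delay $q$ satisfies $1\le q\le\tau$.

The number $\omega'=\omega+2\varphi_*/q$ is larger than $\omega$ and satisfies $(\mu e^{\mathbf j\omega'})^q=z^qe^{2\mathbf j\varphi_*}=1$. Therefore
$$\Phi_\Lambda(\gamma,\tau)\le\omega'+\gamma/\omega'\lesssim\varepsilon^2 .$$
Since $\Phi_\Lambda<7$, a sufficiently small $c_1$ guarantees exponential stability.

**6. The limit.** For any $y_r$, the solution converges to an equilibrium. Since $P_0(1)=0$, equation (8) gives $\hat e_i=y_i-y_r$ there. By (7), $\hat e_i=0$. Hence $y_i=y_r$ and $\tilde e_i=-(I+\Delta_i)^{-1}y_r$. The equilibrium state $x_i$ is a fixed linear function of $\tilde e_i$, which proves the last claim. ∎

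**Remark 2.** For $\Delta_i=0$, parts 1 and 6 need only $\rho(I-\mathcal L(z))\le\rho(\bar D)<1$. So $\mathcal P^*$ also solves the problem of [9] on all rooted directed graphs.

### 3.2 Limitation for all protocols and the optimal order

From now on $p\ge2$. Put $\mathscr Y_1=\mathbb C^p$, and $\mathscr Y_\mu=C\ker(\mu I-A)$ for $\mu\in\Lambda\setminus\{1\}$. Let $\Lambda_2$ be the set of $\mu\in\Lambda$ for which the real and imaginary parts of the vectors in $\mathscr Y_\mu$ span a space of dimension at least two. This set contains $1$ and is closed under conjugation.

**Theorem 2.** *Let $p\ge2$. For every protocol $\mathcal P$ of the form (3), there is $c_2$ such that*
$$\varepsilon_{\mathcal P}(\gamma,\tau)\le c_2\sqrt{\Phi_{\Lambda_2}(\gamma,\tau)}\qquad\text{for all }\gamma,\tau .$$
*This remains true if the margin is defined using only networks of four agents, all of which are roots.*

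We first introduce the objects used in the proof. For a scalar $\ell$, connect one agent to (3) through $\bar\zeta=\ell(Cx+d)$ and $\hat\zeta=\ell\xi$. The transfer matrix from $d$ to $-Cx$ is
$$T(z,\ell)=-\ell\begin{pmatrix}C&0\end{pmatrix}\begin{pmatrix}zI-A&-BF_c\\ -\ell B_{c1}C&zI-A_c-\ell B_{c2}H_c\end{pmatrix}^{-1}\begin{pmatrix}0\\ B_{c1}\end{pmatrix}.\tag{20}$$
Let $\mathsf d(z,\ell)$ be the least common denominator of its entries. A *pole* of $T$ is a zero of $\mathsf d$ at which the polynomial matrix $\mathsf dT$ is nonzero. All but finitely many zeros of $\mathsf d$ are poles, and $\|T\|$ tends to infinity at each pole.

A *test network* has four agents, all of them roots. The edges $\{1,2\}$ and $\{3,4\}$ have weight $a$ and delays $\kappa_{12}=\kappa_{34}$, $\kappa_{21}=\kappa_{43}$, with $\kappa_{12}+\kappa_{21}=q\ge0$. The edges $\{1,3\}$ and $\{2,4\}$ have weight $b$ and no delay. The gap is $\gamma_0=1/(2+a+b)$, and we put $\beta=2b\gamma_0$. All small $\gamma_0>0$ and $\beta\ge0$ occur.

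If $\lambda^2=z^{-q}$, then $\mathbf x_\pm=(1,\lambda z^{\kappa_{12}},\pm1,\pm\lambda z^{\kappa_{12}})^{\mathsf T}$ are eigenvectors of $\mathcal L(z)$, with eigenvalues
$$\ell_+=\gamma_0+(1-2\gamma_0-\beta/2)(1-\lambda),\qquad\ell_-=\ell_++\beta .\tag{21}$$
The next two lemmas assume that (4) holds on every test network when all $\Delta_i=0$.

**Lemma 2.** *Consider a test network, a point $z$ with $|z|\ge1$, and $\ell_\pm$ as in (21).*

*(a) The point $(z,\ell_+)$ is not a pole of $T$.*

*(b) Let $T$ be holomorphic at $(z,\ell_\pm)$, with values $T_\pm$, and let $\Delta$ be real with $\|\Delta\|<1$. If $\det(I+T_+\Delta)=0$, then (4) fails for the errors $(\Delta,\Delta,\Delta,\Delta)$. If $\det(I-T_+\Delta T_-\Delta)=0$, then (4) fails for the errors $(\Delta,\Delta,-\Delta,-\Delta)$.*

**Lemma 3.** *Let $\mu\in\Lambda_2$. Near $(s,\ell)=(0,0)$,*
$$T(\mu e^s,\ell)=\frac{\mathsf N(s,\ell)}{\prod_{j=1}^J(\ell-\ell_j(s))},\qquad \ell_j(s)=v_js+O(s^2),\quad v_j<0,\tag{22}$$
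*where $\mathsf N$ and the denominator are holomorphic and the $\ell_j$ are Puiseux series. There are an integer $\nu\ge0$ and a nonzero rational matrix $T_0$ such that*
$$s^\nu\,T(\mu e^s,vs)\to T_0(v)\qquad\text{as }s\to0,\tag{23}$$
*locally uniformly for $v\notin\{v_1,\dots,v_J\}$. Moreover, $T_0(0)=0$. If $\nu=0$, then $T_0(\infty)$ is finite and acts as the identity on $\mathscr Y_\mu$.*

*Proof of Lemma 2.* Add a signal $d_i$ to $y_i$ in (2). Let $\mathbf T(z)$ be the transfer matrix from $d$ to $-\bar y$ when $\boldsymbol\Delta=0$. For general $\boldsymbol\Delta$, this transfer matrix is $(I+\mathbf T\boldsymbol\Delta)^{-1}\mathbf T$.

After finitely many steps, an impulse response is a free solution. So (4) and $\|\boldsymbol\Delta\|<1$ imply that $(I+\mathbf T\boldsymbol\Delta)^{-1}\mathbf T$ has no pole in $|z|\ge1$. The same then holds for
$$(I+\mathbf T\boldsymbol\Delta)^{-1}=I-(I+\mathbf T\boldsymbol\Delta)^{-1}\mathbf T\boldsymbol\Delta .$$
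In particular, $\mathbf T$ itself has no such pole.

Choose $\lambda$ locally holomorphic in $z$. Except at isolated points,
$$\mathbf T(z)(\mathbf x_\pm\otimes f)=\mathbf x_\pm\otimes T(z,\ell_\pm)f .$$
This proves (a). Under the hypothesis of (b), the identity extends to the given $z$ by continuity.

In the first case of (b), $I+\mathbf T(z)\boldsymbol\Delta$ annihilates $\mathbf x_+\otimes f$ for $f\in\ker(I+T_+\Delta)$. In the second case $\boldsymbol\Delta(\mathbf x_\pm\otimes f)=\mathbf x_\mp\otimes\Delta f$, so it annihilates $\mathbf x_+\otimes f-\mathbf x_-\otimes T_-\Delta f$ for $f\in\ker(I-T_+\Delta T_-\Delta)$. In both cases $(I+\mathbf T\boldsymbol\Delta)^{-1}$ has a pole at $z$. ∎

*Proof of Lemma 3.* By (20), $T(z,0)=0$ and $\mathsf d(z,0)\not\equiv0$. For $q=0$ and $\lambda=1$, the eigenvalue $\ell_+=\gamma_0$ is an arbitrary small positive number. So Lemma 2(a) shows that $\mathsf d(\mu,\ell)\not\equiv0$.

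The Weierstrass preparation theorem and Puiseux's theorem now give the factorization in (22), with branches $\ell_j(s)=cs^\alpha+\cdots$. Here $c\ne0$, and $\alpha>0$ is rational. For small $s\neq0$, every point $(\mu e^s,\ell_j(s))$ is a pole, and every branch has two properties:

(i) $\ell_j(s)$ is not a positive real number when $\operatorname{Re}s\ge0$;

(ii) $\operatorname{Re}\ell_j(s)\le|\ell_j(s)|^2/2$ when $\operatorname{Re}s=0$.

Property (i) is Lemma 2(a) with $q=0$. Suppose (ii) fails at $s=\mathbf j\omega_0$, that is, $|1-\ell_j(\mathbf j\omega_0)|<1$. Take $\beta=0$, and take $\gamma_0$ so small that
$$\lambda(s)=\frac{1-\gamma_0-\ell_j(s)}{1-2\gamma_0}$$
satisfies $0<|\lambda(s)|<1$ near $\mathbf j\omega_0$. Choose $\omega_q\to\omega_0$ with $(\mu e^{\mathbf j\omega_q})^q=1$. By Rouché's theorem, for large $q$ the equation $s=\mathbf j\omega_q-\frac2q\log\lambda(s)$ has a solution near $\mathbf j\omega_0$. At this solution $\operatorname{Re}s>0$, $\lambda(s)^2=(\mu e^s)^{-q}$ and $\ell_+=\ell_j(s)$. This contradicts Lemma 2(a).

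As $\arg s$ runs through $[-\frac\pi2,\frac\pi2]$, the argument of $cs^\alpha$ fills an interval of length $\alpha\pi$. By (i), its interior contains no multiple of $2\pi$. By (ii), the cosine is nonpositive at both endpoints. So the interval lies in $[\frac\pi2,\frac{3\pi}2]$ modulo $2\pi$. It follows that $\alpha\le1$ and $\operatorname{Re}c<0$.

If $\alpha<1$, the conjugate branches have leading coefficients $ce^{2\pi\mathbf jk\alpha}$, $k\in\mathbb Z$. Their average is zero, so they cannot all have negative real part. Hence $\alpha=1$ and $c<0$.

Suppose the next term is $c's^{\alpha'}$ with $c'\neq0$ and $1<\alpha'<2$. Applying (ii) to all conjugate branches, on both halves of the imaginary axis, gives
$$\operatorname{Re}\big(c'e^{\mathbf j\alpha'(\pi/2+k\pi)}\big)\le0\qquad\text{for all }k\in\mathbb Z .$$
These points form a regular polygon centered at zero with at least three vertices, which is impossible. This proves (22).

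We next show that, for small $\gamma_0>0$,
$$T(\mu,\gamma_0)f=f\qquad\text{for all }f\in\mathscr Y_\mu .\tag{24}$$
The loop that defines $T(\cdot,\gamma_0)$ describes a delay-free test network in which all agents move identically. Its free outputs therefore tend to zero. For $\mu=1$, (24) follows from (4) with $d=-y_r$. For $\mu\neq1$ and $Ax_0=\mu x_0$, it follows from the solution $x=\mu^kx_0$, $x_c=0$, $d=-\mu^kCx_0$.

Let $\mathsf N_0$ be the lowest nonzero homogeneous part of $\mathsf N$, and write its degree as $J-\nu$. Then (23) holds with
$$T_0(v)=\mathsf N_0(1,v)\Big/\prod_j(v-v_j).$$
Since $\mathsf N(s,0)=0$, we have $T_0(0)=0$. Finally, $T(\mu,\ell)=\ell^{-\nu}(\mathsf N_0(0,1)+O(\ell))$. So (24) forces $\nu\ge0$. If $\nu=0$, it also shows that $T_0(\infty)=\mathsf N_0(0,1)$ is the identity on $\mathscr Y_\mu$. ∎

*Proof of Theorem 2.* Suppose no constant $c_2$ exists. Then there are $\mu\in\Lambda_2$ and a sequence of tuples $(\gamma,\tau,\omega,q)$, with $1\le q\le\tau$, $\omega\ne0$ and $(\mu e^{\mathbf j\omega})^q=1$, such that
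$$\varepsilon_{\mathcal P}(\gamma,\tau)/\sqrt\theta\to\infty,\qquad\text{where }\theta=|\omega|+\gamma/|\omega| .\tag{25}$$
All limits below are along this sequence, and we pass to subsequences freely. After conjugation we may assume $\omega>0$.

Margins are at most one, so $\theta\to0$. Hence $\omega\to0$, $\gamma\to0$ and $q\to\infty$. The margins in (25) are eventually positive, so (4) holds on every error-free test network, and Lemmas 2 and 3 apply.

We use test networks with gap $\gamma_0=\omega\theta\ge\gamma$ and round-trip delay $q$ or $0$. To contradict (25), it suffices to find errors of size $O(\sqrt\theta)$ for which (4) fails.

We will twice use the following observation. A nonzero rational function with a zero of order at least two at $0$, or at $\infty$, takes nonzero real values arbitrarily close to that point, inside any open half-plane with $0$ on its boundary. Indeed, its argument changes by more than $\pi$ along a sufficiently small, or sufficiently large, circular arc of angle $2\pi/3$ centered at $0$.

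**1. The case $\nu\ge1$.** Take no delay, $\beta=0$, $\lambda=1$ and $z=\mu e^{\gamma_0/v}$ with $\operatorname{Re}v>0$. Then $|z|>1$, and $\gamma_0^\nu T_+\to v^\nu T_0(v)$.

A nonzero entry of this limit vanishes to order at least two at $0$. So it equals $-1/\delta$, for some real $\delta$, at a point with $\operatorname{Re}v>0$. Let $\Delta$ have the single nonzero entry $\delta\gamma_0^\nu$, in the transposed position. By Hurwitz's theorem, $\det(I+T_+\Delta)$ eventually has a zero with $\operatorname{Re}v>0$. By Lemma 2(b), a common error of size $O(\theta)$ destroys (4).

**2. Tuning the delay to a pole.** Now let $\nu=0$. Since $T_0(0)\ne T_0(\infty)$, the function $T_0$ has a pole $v_0$, and all its poles are negative. Fix $\eta>0$. For a complex variable $t$, put
$$\beta=\eta\omega,\qquad v=v_0+\theta t,\qquad s=\frac{\mathbf j\omega}{1-2v/q},\qquad z=\mu e^s,\qquad\lambda=e^{-vs}.$$
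Then $q(s-\mathbf j\omega)=2vs$, so $\lambda^2=z^{-q}$. Moreover,
$$|z|>1\iff\operatorname{Im}t<0 .$$

We have $s/\omega\to\mathbf j$, and we may assume that $\omega/\theta\to\varrho\in[0,1]$. Put $w=\ell_+/s-v_0$. Expanding (21) gives, locally uniformly in $t$,
$$\frac w\theta\to t-\mathbf j-\frac\varrho2(\eta v_0+\mathbf jv_0^2),\qquad\frac{\ell_-}s\to v_0-\mathbf j\eta,\qquad T_-\to T_0(v_0-\mathbf j\eta).\tag{26}$$

Let $J_0$ be the number of branches with $v_j=v_0$. By (22) and Weierstrass division,
$$T_+=\frac{\sum_{l=0}^{J_0-1}R_l(s)\,w^l}{\prod_{v_j=v_0}(w-w_j(s))}+O(1),\qquad w_j(s)=\frac{\ell_j(s)}s-v_0=O(s),$$
with $R_l$ holomorphic at $0$. Setting $s=0$ in the fraction gives the principal part of $T_0$ at $v_0$. So some $R_l(0)$ is nonzero, and
$$\Gamma=\max_l\|R_l(\mathbf j\omega)\|\,\theta^{\,l+1-J_0}$$
is bounded away from zero.

Since $s/(\mathbf j\omega)\to1$, we have $R_l(s)=R_l(\mathbf j\omega)+o(\|R_l(\mathbf j\omega)\|)$. The denominator, divided by $\theta^{J_0}$, tends to a monic polynomial in $t$ of degree $J_0$. Along a subsequence we therefore obtain
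$$\theta\,T_+/\Gamma\to T_1(t),\tag{27}$$
locally uniformly outside a finite set, where $T_1$ is nonzero, rational and strictly proper.

Suppose $\Gamma\to\infty$. Then the term $l=J_0-1$ disappears in the limit, so $T_1(t)=O(t^{-2})$. Some entry of $T_1$ takes a nonzero real value at a large $t$ with $\operatorname{Im}t<0$. As in part 1, a common error of size $O(\theta/\Gamma)$ destroys (4).

We may thus assume that $\Gamma$, which does not depend on $\eta$, is bounded for every pole $v_0$. Then every pole of $T_0$ is simple. If $R$ is the residue at $v_0$, then (27) shows that $\theta T_+$ tends to a rational function of the form $R/t+O(t^{-2})$. This has the following consequence.

> (∗) Let $X(t)$ be holomorphic and tend locally uniformly to a constant matrix $X_0$. Suppose $RX_0$ has an eigenvalue with negative imaginary part. Then there is a fixed $\delta>0$ such that $\det(I-\delta\theta\,T_+X)$ eventually has a zero with $\operatorname{Im}t<0$.

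To see this, put $t=\delta t'$. Take the limit along the sequence, and then let $\delta\to\infty$. The result is $\det(I-RX_0/t')$, and two applications of Hurwitz's theorem give (∗).

**3. Residues that are not real of rank one.** If $R$ has a nonreal entry, let $X$ have the single nonzero entry $\pm1$ in the transposed position. If $R$ is real of rank at least two, choose a real $X$ such that $RX$ acts as a quarter turn on a plane in the range of $R$. In both cases, with the right choice of sign, (∗) applies. By Lemma 2(b), the common error $\Delta=-\delta\theta X$ destroys (4).

**4. The remaining case.** Now all poles of $T_0$ are real and simple, with real residues of rank one. As $T_0(0)=0$, the function $T_0$ has real coefficients. So $T_0(\infty)$ fixes the real and imaginary parts of the vectors in $\mathscr Y_\mu$, and therefore
$$\operatorname{rank}T_0(\infty)\ge2.\tag{28}$$

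Let $v_0$ be the largest pole, with residue $R=f_1f_2^{\mathsf T}$. We claim that, for some $\eta>0$, the entrywise imaginary part
$$Y=\operatorname{Im}T_0(v_0-\mathbf j\eta)$$
is not a multiple of $R$.

Suppose otherwise. By (28), there is a linear functional $\chi$ with real coefficients such that $\chi(R)=0$ and $\chi(T_0(\infty))=1$. The real rational function $\chi(T_0(v))$ is then real on the line $\operatorname{Re}v=v_0$, so it is symmetric about $v_0$. It has no pole at $v_0$ or to its right. By symmetry it has no pole at all, and hence it is constant. But it equals $0$ at $0$ and $1$ at $\infty$. This proves the claim, and we fix such an $\eta$.

Next, there is a real matrix $\Delta_0$ with
$$f_2^{\mathsf T}\Delta_0Y\Delta_0f_1<0 .\tag{29}$$
Indeed, the pairs $(g_1,g_2)=(\Delta_0f_1,\Delta_0^{\mathsf T}f_2)$ fill the hyperplane $f_2^{\mathsf T}g_1=f_1^{\mathsf T}g_2$. Suppose the quadratic form $g_2^{\mathsf T}Yg_1$ were nonnegative there. It vanishes at $(g_1,0)$ for $g_1\perp f_2$, so these points would lie in its kernel. Every $g_2$ occurs in the hyperplane, so $Yg_1=0$ for all $g_1\perp f_2$. Likewise $Y^{\mathsf T}g_2=0$ for all $g_2\perp f_1$. Then $Y$ would be a multiple of $R$, contrary to the claim.

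Apply (∗) with $X=\Delta_0T_-\Delta_0$. By (26), $RX_0$ has the eigenvalue $f_2^{\mathsf T}\Delta_0T_0(v_0-\mathbf j\eta)\Delta_0f_1$, whose imaginary part is negative by (29). Hence $\det(I-T_+\Delta T_-\Delta)$ has a zero with $|z|>1$ for $\Delta=\sqrt{\delta\theta}\,\Delta_0$. By Lemma 2(b), the errors $(\Delta,\Delta,-\Delta,-\Delta)$ destroy (4). This contradicts (25). ∎

Combining the two theorems answers Problem 1 in the following cases.

**Corollary 1.** *Let $p\ge2$ and let Assumption 1 hold.*

1. *For $\tau=\infty$, the protocol $\mathcal P^*$ is order-optimal, and $\varepsilon_{\mathcal P^*}(\gamma,\infty)\asymp\gamma^{1/4}$.*
2. *If every $\mu\in\Lambda\setminus\Lambda_2$ is a root of unity, then $\mathcal P^*$ is order-optimal for all $\gamma,\tau$, and $\varepsilon_{\mathcal P^*}\asymp\sqrt{\Phi_\Lambda}$.*
3. *If every $\mu\in\Lambda$ is a root of unity, this order is $\gamma^{1/4}+\tau^{-1/2}$.*

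*Proof.* Always $\Phi_\Lambda\ge2\sqrt\gamma$. Taking $\omega=2\pi/q$ with $q=\min\{\tau,\lceil\gamma^{-1/2}\rceil\}$, or letting $q\to\infty$ if this is infinite, gives
$$\Phi_\Lambda\le\Phi_{\Lambda_2}\le\Phi_{\{1\}}\lesssim\sqrt\gamma+1/\tau .\tag{30}$$
If $\mu$ is a root of unity of order $q_0$, every corresponding $\omega$ in (5) satisfies $|\omega|\ge2\pi/(q_0\tau)$. So $\sqrt\gamma+1/\tau\lesssim\Phi_{\{\mu\}}$. All three statements now follow from Theorems 1 and 2. ∎

**Corollary 2.** *For $p\ge2$, the protocol of [9, Theorem 1] has margin $O(\Phi_{\Lambda_2})$, and hence $O(\gamma^{1/2}+\tau^{-1})$, for every admissible choice of its gains.*

*Proof.* The closed loop in the proof of [9, Theorem 1] is block triangular. It shows that $\mathsf d$ divides the product of two fixed Schur polynomials and $\det(zI-(1-\ell)\bar A)$, where $\bar A$ is the state matrix of the compensated agent. So every branch in (22) is $\ell=1-e^s$, and $-1$ is the only possible pole of $T_0$.

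In part 4 of the proof of Theorem 2, we would then have $T_0(\infty)=-R$, contrary to (28). So one of parts 1–3 applies, and these use errors of size $O(\theta)$. The proof therefore works with $\theta$ in place of $\sqrt\theta$ in (25). The second bound follows from (30). ∎

**Remark 3.** Theorem 2 does not depend on large weights. Its proof uses only $\gamma_0\ge\gamma$, $\gamma_0/(\omega\theta)\to1$ and $\beta/\omega\to\eta$, so $a$ and $b$ can be taken to be integers with $b\le a$. Replace each agent by $a$ copies, each edge of weight $a$ by a complete bipartite graph, and each edge of weight $b$ by a $b$-regular bipartite graph. The resulting network has unit weights and the same gap, and it reproduces every solution of the test network.

**Remark 4.** The hypothesis $p\ge2$ cannot be dropped, as the small-gain argument of [6] shows. Let $p=1$, let $A$ be Schur stable, and let $G(1)K_0=1$. Use the integral protocol $u_i=-\alpha K_0\bar\zeta_i/(z-1)$. For small $\alpha>0$ and all $|\Delta_i|<1$, the loop gains $L_i=\alpha(1+\Delta_i)G(z)K_0/(z-1)$ have real part at least $-\frac12$ on $|z|\ge1$, $z\neq1$. Hence $|L_i/(1+L_i)|\le1$ there. Since $\rho(\bar D)<1$, the margin equals one for all $\gamma$ and $\tau$.

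## 4 Examples

Both examples have $B=C=I_2$ and satisfy Assumption 1. We take $\gamma=0$, so all rooted undirected graphs are allowed.

**1. Planar integrators.** For $A=I_2$, the agents obey $y_i(k+1)=y_i(k)+(I+\Delta_i)u_i(k)$. They can be viewed as vehicles with miscalibrated actuators. By Corollary 1, the optimal margin has order $\tau^{-1/2}$. By Corollary 2, the protocol of [9] has margin $O(\tau^{-1})$.

The destabilizing errors for $\mathcal P^*$ can be computed by hand. Here $h_{11}=3$, $h_{21}=4$ and
$$T_0(v)=\operatorname{diag}\Big\{\frac v{v+3},\frac v{v+4}\Big\}.$$
The largest pole is $v_0=-3$, with residue $R=\operatorname{diag}\{-3,0\}$. Take $\eta=1$ and $\Delta_0=\left(\begin{smallmatrix}0&1\\ -1&0\end{smallmatrix}\right)$. The eigenvalue in part 4 of the proof of Theorem 2 is then $-3-6\mathbf j$. So the test network is destabilized by errors that, to first order, rotate the two pairs of vehicles in opposite directions through an angle of order $\tau^{-1/2}$.

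**2. Planar oscillators.** Let $A$ be the rotation through the angle $2\pi\alpha$. Then $\Lambda=\Lambda_2$. For irrational $\alpha$, Corollary 1 gives the optimal order
$$\Big(\min_{1\le q\le\tau,\ k\in\mathbb Z}\Big|\alpha-\frac kq\Big|\Big)^{1/2}.$$
Together with the rational case, this gives the following orders.

| Frequency $\alpha$ | Optimal margin for round-trip delays up to $\tau$ |
|---|---|
| rational | order $\tau^{-1/2}$ |
| badly approximable, such as $(\sqrt5-1)/2$ | order $\tau^{-1}$ |
| Liouville number | positive, but below every fixed negative power of $\tau$ for infinitely many $\tau$ |

## 5 Conclusion

For agents with two or more outputs, the tolerance of arbitrary delays on all graphs obtained in [9] cannot be extended to inexact models by any linear time-invariant protocol of finite order. Under Assumption 1, the best margin on undirected networks with arbitrary delays has order $\gamma^{1/4}$, and one scale-free protocol attains it. For bounded delays, the same protocol has the optimal order $\sqrt{\Phi_\Lambda(\gamma,\tau)}$ under the condition in Corollary 1(2).

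The constant in Theorem 2 depends on the protocol, so these results describe the order of the margin of a fixed design. For finite $\tau$, our two bounds can differ when an eigenvalue that is not a root of unity excites only one output direction. The limitation also holds when directed graphs are allowed, but we have not determined the optimal order in that case.
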